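\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Single-Supermartingale Analysis of Recursive Binary Identification under Data Tampering and Non-Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
This paper gives a short proof of the error and regret bounds of Guo, Pei, Xue, Zhao and Zhang for quasi-Newton identification from randomly flipped binary outputs. The assumptions are theirs: bounded regressors, a compact convex parameter set, a known noise density bounded below on the working interval, and flipping probabilities that do not sum to one. When these probabilities are known, both bounds follow at full strength, with no excitation condition, from one supermartingale that is verified by three elementary inequalities. When they are estimated online, the same lemma gives the bounds with $\log n$ in the numerator. This recovers the originally stated rates whenever the largest eigenvalue of the information matrix grows at least like a positive power of $n$. An example shows that those rates are false in general for estimated probabilities, and that $\log n$ cannot be improved. The tracking bound follows under the original moment and design conditions, provided that the estimated probabilities, if used, never sum to one.
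\end{abstract}

\section{Introduction}

Many networked systems are observed through sensors that report only whether an output lies below a threshold \cite{WZY}. If an attacker can flip the reported bits, the estimator has to cope with quantization and tampering together. Feedback adds a third difficulty, because an input chosen for control need not be persistently exciting. For least squares with exact outputs, Lai and Wei \cite{LW} showed that much less is enough: the smallest eigenvalue of the information matrix need only diverge faster than the logarithm of the largest.

Zhang, Zhao and Guo \cite{ZZG} obtained a corresponding result for binary outputs with a projected quasi-Newton algorithm. Guo, Pei, Xue, Zhao and Zhang \cite{G} extended the algorithm to tampered outputs. Their central result bounds the estimation error and the cumulative regret without an excitation condition. It is stated for known flipping probabilities in \cite[Theorems 4 and 5]{G} and for estimated ones in \cite[Theorem 7]{G}. Guo and Zhang \cite{GZ} have since treated networks with known probabilities.

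These works share one method. The residual is split into drift and noise, a quadratic Lyapunov function is expanded, and the resulting sums are estimated separately. The detailed version in \cite{ZZG} has six terms, three applications of an almost sure estimate for weighted martingales, and two lemmas on sums of quadratic forms. The proof in \cite{G} refers to the literature for these steps, and the proof in \cite{GZ} applies the martingale estimate twice.

Related recursions appear in online learning as variants of the online Newton step of Hazan, Agarwal and Kale \cite{HAK}; see \cite{ZYJZ,JBNW,FR,ZXZS}. The two deterministic inequalities used below are standard in that literature. The closest argument is that of Zhang, Yang, Jin and Zhou \cite{ZYJZ} for the logit model. It continues with Bernstein's inequality, peeling and a union bound over time, which adds a term of order $\log n$ and so does not reach the Lai--Wei condition. Wintenberger \cite{Win} combines exponential martingale inequalities with Ville's inequality for the online Newton step. For linear least squares, Gaussian mixing gives a supermartingale made of a determinant and the exponential of a quadratic form \cite{APS}. The observation made here is that a process of this shape can be checked directly, one step at a time, for the projected nonlinear recursion.

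The contributions are the following.
\begin{itemize}
\item For a known attack strategy, \cite[Theorems 4 and 5]{G} are proved at full strength. The residual is never split and no sum is estimated. The only martingale fact used is that a nonnegative supermartingale is almost surely bounded.

\item For an unknown attack strategy, the same lemma handles both the parameter estimate and the estimated probabilities. It gives bounds with numerator $\log n$. These imply the conclusion of \cite[Theorem 7]{G} when the largest eigenvalue of the information matrix grows at least polynomially.

\item As printed, \cite[Theorem 7]{G} cannot be proved. The same lemma shows that, for a bounded feedback input satisfying the Lai--Wei condition, the estimate can converge to a wrong value. The tracking result \cite[Theorem 8]{G} also needs a proviso, because the gain can vanish permanently.
\end{itemize}

Section 2 gives the model and assumptions. Section 3 analyzes the algorithm under known and unknown attack strategies. Section 4 contains the counterexamples, and Section 5 concludes. The Appendix gives the standard passage from regret to tracking. The first-order algorithms of \cite{G} are not considered.

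\textbf{Notation:} For a positive definite matrix $Q$, write $|Q|$ for its determinant, $\lambda_{\min}(Q)$ and $\lambda_{\max}(Q)$ for its extreme eigenvalues, and $\|x\|_Q^2=x^\top Qx$. Constants in $O(\cdot)$ may depend on the sample path, and $\log x$ inside $O(\cdot)$ means $\max\{1,\log x\}$. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

\section{Model Formulation and Assumptions}

\subsection{Binary Observations Under Tampering}

The unknown parameter $\theta\in\mathbb{R}^d$, the regressor $\varphi_k$, the noise $w_{k+1}$ and a known threshold $C$ determine the output and the sensor bit:
\[
y_{k+1}=\varphi_k^\top\theta+w_{k+1},\qquad s^0_{k+1}=I_{[y_{k+1}\le C]},\qquad k\ge1.
\]
The estimator receives a bit $s_{k+1}$ in place of $s^0_{k+1}$. Conditionally on everything generated earlier, the channel turns a transmitted $1$ into $0$ with probability $p$, and a transmitted $0$ into $1$ with probability $q$, where $p,q\in[0,1)$.

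Let $\F_k$ be generated by the regressors and noises up to time $k$ and by all bits received before $s_{k+1}$. The regressors may depend on past data, as they do in closed loop. If $F_k$ is the conditional distribution function of $w_{k+1}$ given $\F_k$, then
\begin{equation}\label{mean}
\E(s_{k+1}\mid\F_k)=\rho F_k(C-\varphi_k^\top\theta)+q,\qquad \rho:=1-p-q.
\end{equation}
As in \cite{G}, we assume throughout that $\rho\ne0$, since otherwise the bits carry no information about $\theta$.

\subsection{Assumptions}

The following are Assumptions A1, A2, A3(a) and A5 of \cite{G}.

\medskip
\noindent\textbf{Assumption A1.} A known compact convex set $\Theta$ contains $\theta$. Put $B=\max_{\nu\in\Theta}\|\nu\|$.

\noindent\textbf{Assumption A2.} Each $F_k$ is known and has a density $f_k$.

\noindent\textbf{Assumption A3.} There is $M<\infty$ with $\|\varphi_k\|\le M$ for all $k$.

\noindent\textbf{Assumption A4.} The quantities $\underline f_k=\inf_{|x|\le|C|+MB}f_k(x)$ satisfy $\inf_k\underline f_k>0$.

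\medskip
For an estimate $\hat\theta_k\in\Theta$, put
\[
\tilde\theta_k=\theta-\hat\theta_k,\qquad r_k=\varphi_k^\top\tilde\theta_k,\qquad
\Delta_k=F_k(C-\varphi_k^\top\hat\theta_k)-F_k(C-\varphi_k^\top\theta).
\]
The instantaneous regret is $R_k=r_k^2$. The two arguments of $F_k$ differ by $r_k$, and $f_k\ge\underline f_k$ between them. Hence
\begin{equation}\label{mono}
r_k\Delta_k\ge\underline f_k\,r_k^2.
\end{equation}

\begin{remark}
We fix a few notational points in \cite{G}. The radius in A4 appears there as $C+MB$ or $LM+C$, and the density of $w_{k+1}$ as either $f_k$ or $f_{k+1}$. The absolute value in the gain of Algorithm 3 there is omitted in Algorithm 4, and we restore it. Our sums start at $k=1$, where the algorithms start. None of these points affects the counterexamples.
\end{remark}

\section{Analysis of the Second-order Algorithm}

\subsection{Known Attack Strategy}

\subsubsection{Algorithm and Main Results}

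\begin{definition}
For $Q>0$, let $\Pi_Q(z)$ be the point of $\Theta$ nearest to $z$ in the norm $\|\cdot\|_Q$.
\end{definition}

Since $\Theta$ is convex, $\|\vartheta-\Pi_Q(z)\|_Q\le\|\vartheta-z\|_Q$ for every $\vartheta\in\Theta$.

\medskip
\noindent\textbf{Algorithm NRP-TB-KP} \cite[Algorithm 3]{G}. Fix $\hat\theta_1\in\Theta$, $P_1>0$ and $0<|\beta_0|\le1$. At step $k$, compute
\begin{equation}\label{gain}
\beta_k=\sign(\rho)\min\{|\beta_{k-1}|,\,|\rho|\underline f_k\},\qquad
g_k=\beta_k\varphi_k,\qquad
m_k=\rho F_k(C-\varphi_k^\top\hat\theta_k)+q,
\end{equation}
and update
\begin{equation}\label{rec}
\begin{gathered}
\tilde s_{k+1}=m_k-s_{k+1},\qquad P_{k+1}^{-1}=P_k^{-1}+g_kg_k^\top,\\
\hat\theta_{k+1}=\Pi_{P_{k+1}^{-1}}\bigl(\hat\theta_k+P_{k+1}g_k\tilde s_{k+1}\bigr).
\end{gathered}
\end{equation}
This agrees with the form in \cite{G}, because $P_{k+1}g_k=P_kg_k/(1+g_k^\top P_kg_k)$. The prediction $m_k$ is a convex combination of $1-p$ and $q$, so it lies in $[0,1]$.

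The next three statements are \cite[Theorems 4--6]{G}.

\begin{theorem}[Estimation Error]\label{t1}
If A1--A4 hold, then NRP-TB-KP satisfies
\begin{equation}\label{err}
\|\tilde\theta_{n+1}\|^2=O\left(\frac{\log\lambda_{\max}(P_{n+1}^{-1})}{\lambda_{\min}(P_{n+1}^{-1})}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{theorem}[Cumulative Regret]\label{t2}
If A1--A4 hold, then NRP-TB-KP satisfies
\begin{equation}\label{reg}
\sum_{k=1}^nR_k=O\left(\frac{\log|P_{n+1}^{-1}|}{\beta_n^2}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{theorem}[Adaptive Tracking]\label{t3}
Assume A1--A4 and $\sup_k\E(|w_{k+1}|^\alpha\mid\F_k)<\infty$ a.s.\ for some $\alpha>4$. Suppose that the input achieves $\varphi_k^\top\hat\theta_k+\E(w_{k+1}\mid\F_k)=y^*_{k+1}$ for a bounded reference $\{y_k^*\}$. Put $\sigma_{k+1}^2=\operatorname{Var}(w_{k+1}\mid\F_k)$. Then NRP-TB-KP satisfies
\begin{equation}\label{track}
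\frac1n\sum_{k=1}^n\bigl[(y_{k+1}-y^*_{k+1})^2-\sigma_{k+1}^2\bigr]=O\left(\sqrt{\frac{\log\log n}{n}}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

Theorems \ref{t1} and \ref{t2} are proved next, and Theorem \ref{t3} in the Appendix.

\subsubsection{Convergence Analysis}

\textbf{Main idea.} Replace the usual quadratic Lyapunov function $V_k$ by $|P_k|e^{V_k}$. The decrease of the determinant then cancels the second-order term of the update on every sample path. What remains is the moment generating function of a single bit.

The lemma allows a bias $b_k$, which is zero when the attack strategy is known.

\begin{lemma}\label{lem}
Run \eqref{rec} on a compact convex set $\Theta$, with any sequences $g_k\in\mathbb{R}^d$, $m_k\in[0,1]$ and $s_k\in\{0,1\}$ adapted to a filtration $\{\F_k\}$. Let $P_1>0$ be fixed and let $\hat\theta_1\in\Theta$ be $\F_1$-measurable. Fix $\vartheta\in\Theta$ and put
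\[
V_k=\|\vartheta-\hat\theta_k\|^2_{P_k^{-1}},\qquad
x_k=g_k^\top(\vartheta-\hat\theta_k),\qquad
\mu_k=\E(\tilde s_{k+1}\mid\F_k).
\]
Suppose that an adapted sequence $\{b_k\}$ satisfies
\begin{equation}\label{drift}
x_k\mu_k\ge x_k^2+x_kb_k,\qquad k\ge1.
\end{equation}
Then
\[
Z_n=|P_n|\exp\Bigl\{V_n+\sum_{k=1}^{n-1}\bigl(\tfrac12x_k^2+2x_kb_k\bigr)\Bigr\}
\]
is a supermartingale, and
\begin{equation}\label{key}
V_{n+1}+\sum_{k=1}^n\bigl(\tfrac12x_k^2+2x_kb_k\bigr)\le\log|P_{n+1}^{-1}|+O(1)\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Let $h_k=g_k^\top P_{k+1}g_k$. Dropping the projection, expanding the square and using $|\tilde s_{k+1}|\le1$, we get
\begin{equation}\label{i1}
V_{k+1}\le\|\vartheta-\hat\theta_k-P_{k+1}g_k\tilde s_{k+1}\|^2_{P_{k+1}^{-1}}
\le V_k+x_k^2-2x_k\tilde s_{k+1}+h_k.
\end{equation}
Taking determinants in $P_{k+1}P_k^{-1}=I-P_{k+1}g_kg_k^\top$ gives
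\begin{equation}\label{i2}
|P_{k+1}|/|P_k|=1-h_k\le e^{-h_k}.
\end{equation}
The function $t\mapsto\log\E(e^{t\tilde s_{k+1}}\mid\F_k)$ has value $0$ and slope $\mu_k$ at $t=0$. Its second derivative is the variance of a Bernoulli variable, hence at most $1/4$. The function is therefore at most $t\mu_k+t^2/8$, which is Hoeffding's lemma \cite{Hoe}. At the $\F_k$-measurable point $t=-2x_k$, this reads
\begin{equation}\label{i3}
\E\bigl(e^{-2x_k\tilde s_{k+1}}\mid\F_k\bigr)\le e^{-2x_k\mu_k+x_k^2/2}.
\end{equation}
Using \eqref{i1} and \eqref{i2}, then \eqref{i3}, and finally \eqref{drift},
\[
\E\Bigl(\frac{Z_{k+1}}{Z_k}\Bigm|\F_k\Bigr)
\le e^{\frac32x_k^2+2x_kb_k}\,\E\bigl(e^{-2x_k\tilde s_{k+1}}\mid\F_k\bigr)
\le e^{2(x_k^2+x_kb_k-x_k\mu_k)}\le1.
\]
Since $Z_1$ is bounded, $\{Z_n\}$ is a nonnegative supermartingale, and so $\sup_nZ_n<\infty$ a.s. Taking logarithms gives \eqref{key}.
\end{proof}

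\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Take $\vartheta=\theta$, so that $x_k=\beta_kr_k$ and, by \eqref{mean}, $\mu_k=\rho\Delta_k$. By \eqref{mono} and \eqref{gain},
\begin{equation}\label{check}
x_k\mu_k=|\beta_k||\rho|\,r_k\Delta_k\ge|\beta_k||\rho|\underline f_k\,r_k^2\ge x_k^2.
\end{equation}
Thus Lemma \ref{lem} applies with $b_k=0$. As $|\beta_k|$ is nonincreasing, \eqref{key} yields
\[
\lambda_{\min}(P_{n+1}^{-1})\|\tilde\theta_{n+1}\|^2+\frac{\beta_n^2}{2}\sum_{k=1}^nR_k\le\log|P_{n+1}^{-1}|+O(1)\quad\text{a.s.}
\]
Both theorems follow, since $|P_{n+1}^{-1}|\le\lambda_{\max}(P_{n+1}^{-1})^d$.
\end{proof}

\begin{remark}
The proof also gives a finite-sample bound. Ville's inequality \cite{Vil} states that a nonnegative supermartingale with $\E Z_1>0$ satisfies $\Pr\{\sup_nZ_n\ge\E Z_1/\delta\}\le\delta$. Hence, under A1--A4, with probability at least $1-\delta$, NRP-TB-KP satisfies for all $n$
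\[
\|\tilde\theta_{n+1}\|^2_{P_{n+1}^{-1}}+\frac12\sum_{k=1}^n\beta_k^2R_k
\le\|\tilde\theta_1\|^2_{P_1^{-1}}+\log\frac{|P_1|}{|P_{n+1}|}+\log\frac1\delta.
\]
\end{remark}

\subsection{Unknown Attack Strategy}

\subsubsection{Algorithm}

The insertion scheme of \cite{G} uses a period $T$ and disjoint nonempty sets $\mathcal T_0,\mathcal T_1\subseteq\{1,\dots,T\}$. If $k$ is congruent modulo $T$ to an element of $\mathcal T_i$, the known bit $i$ is sent through the channel between $s_k^0$ and $s_{k+1}^0$. Let $\hat p_k$ and $\hat q_k$ be the fractions of inserted ones and of inserted zeros that have been flipped so far, with the value $0$ before the first such insertion. Both are $\F_k$-measurable.

\medskip
\noindent\textbf{Algorithm NRP-TB-UP} \cite[Algorithm 4]{G}. Run \eqref{gain}--\eqref{rec}, replacing $q$ by $\hat q_k$ and $\rho$ by $\hat\rho_k=1-\hat p_k-\hat q_k$ at step $k$.

\subsubsection{Convergence Analysis}

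The following is the corrected form of \cite[Theorem 7]{G}.

\begin{theorem}\label{t4}
If A1--A4 hold, then NRP-TB-UP satisfies
\begin{equation}\label{unk}
\|\tilde\theta_{n+1}\|^2=O\left(\frac{\log n}{\lambda_{\min}(P_{n+1}^{-1})}\right),\qquad
\beta_n^2\sum_{k=1}^nR_k=O(\log n)\quad\text{a.s.}
\end{equation}
In particular, \eqref{err} and \eqref{reg} hold almost surely on the event
\begin{equation}\label{poly}
\liminf_{n\to\infty}\frac{\log\lambda_{\max}(P_{n+1}^{-1})}{\log n}>0.
\end{equation}
\end{theorem}

\begin{proof}
We still have $m_k\in[0,1]$. Take $\vartheta=\theta$ and write $\pi_k=F_k(C-\varphi_k^\top\theta)$. By \eqref{mean},
\[
\mu_k=\hat\rho_k\Delta_k+b_k,\qquad b_k=(1-\pi_k)(\hat q_k-q)-\pi_k(\hat p_k-p).
\]
The computation \eqref{check}, with $\hat\rho_k$ in place of $\rho$, gives $x_k\hat\rho_k\Delta_k\ge x_k^2$. So \eqref{drift} holds for every $k$. Since $\frac12x^2+2xb\ge\frac14x^2-4b^2$, Lemma \ref{lem} gives
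\begin{equation}\label{bias}
V_{n+1}+\frac14\sum_{k=1}^n\beta_k^2R_k\le\log|P_{n+1}^{-1}|+4\sum_{k=1}^n\bigl[(\hat p_k-p)^2+(\hat q_k-q)^2\bigr]+O(1).
\end{equation}

The last sum is also controlled by the lemma, because a sample mean is an instance of \eqref{rec}. Let $\xi_1,\xi_2,\dots$ be the received values of the inserted zeros. They are i.i.d.\ with mean $q$, and their running means satisfy
\[
\bar\xi_{j+1}=\bar\xi_j-\frac1{j+1}(\bar\xi_j-\xi_{j+1}).
\]
This is \eqref{rec} on $[0,1]$ with bits $\xi_j$, estimate and prediction both equal to $\bar\xi_j$, $g_j=-1$ and $P_j=1/j$. For $\vartheta=q$ and the natural filtration of $\{\xi_j\}$, we have $x_j=\mu_j=\bar\xi_j-q$. Lemma \ref{lem} with zero bias therefore gives
\[
\sum_{j=1}^n(\bar\xi_j-q)^2\le2\log(n+1)+O(1)\quad\text{a.s.}
\]
Each $\bar\xi_j$ serves as $\hat q_k$ for at most $T$ indices $k$, all at least $j$. Hence $\sum_{k\le n}(\hat q_k-q)^2=O(\log n)$, and likewise for $\hat p_k$.

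By A3 and $|\beta_k|\le1$, we also have $\log|P_{n+1}^{-1}|=O(\log n)$. Thus \eqref{bias} proves \eqref{unk}. The last assertion follows because $P_{n+1}^{-1}\ge P_1^{-1}$ implies $\log\lambda_{\max}(P_{n+1}^{-1})\le\log|P_{n+1}^{-1}|+O(1)$.
\end{proof}

The corresponding form of \cite[Theorem 8]{G}, proved in the Appendix, needs no growth condition.

\begin{theorem}\label{t5}
Under the assumptions of Theorem \ref{t3}, NRP-TB-UP satisfies \eqref{track} almost surely on the event that $\hat p_k+\hat q_k\ne1$ for all $k$.
\end{theorem}

\begin{remark}\label{skip}
If $\hat\rho_k=0$ even once, the running minimum in \eqref{gain} makes all later gains zero. This can be avoided by setting $\beta_k=0$ at such a step and leaving that step out of later minima. For this variant, \eqref{bias} holds with the same proof, and the conclusion of Theorem \ref{t5} holds with probability one.
\end{remark}

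\section{Counterexamples for Unknown Attack Strategies}

Both examples use
\[
d=1,\quad C=0,\quad p=0,\quad q=\tfrac12,\quad T=2,\quad\mathcal T_0=\{1\},\quad\mathcal T_1=\{2\},\quad P_1=\beta_0=1.
\]
The noise is i.i.d.\ uniform on $[-1,1]$ and independent of the channel randomness, so $F_k(x)=(1+x)/2$ on $[-1,1]$. In each example A1--A4 hold with $M=B=1$ and $\underline f_k=1/2$. Moreover, $\hat p_k=0$ and $\hat q_{2j-1}=\hat q_{2j}=\bar\xi_j$, where the $\xi_j$ are independent fair bits.

\medskip
\noindent\textbf{Example 1.} This example shows that \eqref{err} and \eqref{reg} can both fail for NRP-TB-UP. Let $\Theta=[-1,1]$ and $\theta=0$, and apply the input
\[
\varphi_k=\begin{cases}
\dfrac{\hat q_k-1/2}{1-\hat q_k},&k\text{ even and }\hat q_k\le3/4,\\[2mm]
0,&\text{otherwise.}
\end{cases}
\]
Then $|\varphi_k|\le1$, and $\varphi_k$ depends only on bits received before time $k$.

This input makes the algorithm behave as if the parameter were $1$. Indeed, $\E(s_{k+1}\mid\F_k)=3/4$, so whenever $\varphi_k\ne0$,
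\[
\mu_k=(1-\hat q_k)\frac{1-\varphi_k\hat\theta_k}{2}+\hat q_k-\frac34
=\frac{\hat\rho_k}{2}\,\varphi_k(1-\hat\theta_k).
\]
Take $\vartheta=1$, so that $x_k=\beta_k\varphi_k(1-\hat\theta_k)$. Since $0\le\beta_k\le\hat\rho_k/2$, we have $x_k\mu_k\ge x_k^2$ for all $k$. Lemma \ref{lem} gives
\begin{equation}\label{wrong}
(1-\hat\theta_{n+1})^2\le\frac{\log P_{n+1}^{-1}+O(1)}{P_{n+1}^{-1}}\quad\text{a.s.}
\end{equation}

To find the growth of $P_{n+1}^{-1}$, put $\eta_j=2\xi_j-1$ and $S_j=\eta_1+\dots+\eta_j$. We need the classical quadratic strong law
\[
Q_n:=\sum_{j=1}^n\frac{S_j^2}{j(j+1)}\sim\log n\quad\text{a.s.},
\]
whose proof is short. Summing the increments of $S_j^2/j$ gives
\[
Q_n+\frac{S_{n+1}^2}{n+1}=\sum_{j=1}^{n+1}\frac1j+2N_n,\qquad N_n=\sum_{j=1}^n\frac{S_j\eta_{j+1}}{j+1}.
\]
A square-integrable martingale converges a.s.\ where its predictable variation $\langle N\rangle_n$ is bounded, and is $o(\langle N\rangle_n)$ a.s.\ elsewhere \cite[Chapter 12]{Wil}. Here $\langle N\rangle_n\le Q_n$, so $N_n=o(Q_n)+O(1)$. The law of the iterated logarithm gives $S_n^2/n=O(\log\log n)$, and $Q_n\sim\log n$ follows.

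Since $S_j/j\to0$, we have $\varphi_{2j}=S_j/(j-S_j)$ for all large $j$. Therefore $\sum_{k\le n}\varphi_k^2\sim\log n$ a.s., and the Lai--Wei condition holds.

Now consider the event $\{\xi_1=0\}$, which has probability $1/2$. On it, $\hat\rho_k>0$ for all $k$ and $\hat\rho_k\to1/2$, so $\beta_k$ decreases to some $\beta_\infty>0$. By \eqref{wrong}, almost surely on this event,
\[
P_{n+1}^{-1}\sim\beta_\infty^2\log n,\qquad
\hat\theta_n\to1\ne\theta,\qquad
\sum_{k=1}^nR_k=\sum_{k=1}^n\hat\theta_k^2\varphi_k^2\sim\log n.
\]
In contrast, \cite[Theorem 7]{G} would give $\tilde\theta_n^2=O(\log\log n/\log n)$ and $\sum_{k\le n}R_k=O(\log\log n)$. Both conclusions fail. Both orders in \eqref{unk} are attained, so $\log n$ cannot be replaced there by $o(\log n)$.

\begin{remark}
The proof in \cite{G} treats the sum corresponding to $\sum_kx_kb_k$ as $o(\sum_kx_k^2)+O(1)$. Such an estimate holds for bounded martingale differences or for square-summable $b_k$. Here $b_k$ is $\F_k$-measurable and not square-summable, and the input can be aligned with it.
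\end{remark}

\noindent\textbf{Example 2.} This example shows that the proviso in Theorem \ref{t5} cannot be dropped. Let $\Theta=[1/2,1]$, $\theta=1/2$ and $\hat\theta_1=1$. Take $y_2^*=0$ and $y_k^*=1/2$ for $k\ge3$, so that the tracking input is $\varphi_k=y_{k+1}^*/\hat\theta_k$. On the event $\{\xi_1=1\}$, of probability $1/2$, we have $\varphi_1=0$ and $\hat\rho_2=0$. Hence $\hat\theta_k=1$ for all $k$, and $R_k=1/16$ for $k\ge2$. By \eqref{red} below, the left side of \eqref{track} tends to $1/16$.

\section{Concluding remarks}

Under A1--A4, one supermartingale gives the full error and regret bounds of \cite{G} for known flipping probabilities. Applied also to the inserted bits, it gives bounds with numerator $\log n$ for estimated probabilities. Applied at a false parameter, it shows that this order cannot be lowered in general.

Example 1 uses feedback from the inserted bits. We have not determined whether NRP-TB-UP satisfies \eqref{err} and \eqref{reg} without \eqref{poly} when the regressors and the noise are independent of those bits.

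\appendix

\section{Proofs of Theorems \ref{t3} and \ref{t5}}

The reduction of tracking to regret follows \cite[Theorem 3]{ZZG}. It uses the upper bound in the martingale law of the iterated logarithm \cite{Wei}: if $\{D_k,\F_k\}$ is a martingale difference sequence and $\sup_k\E(|D_{k+1}|^\gamma\mid\F_k)<\infty$ a.s.\ for some $\gamma>2$, then $\sum_{k\le n}D_k=O(\sqrt{n\log\log n})$ a.s.

Put $v_{k+1}=w_{k+1}-\E(w_{k+1}\mid\F_k)$. The choice of input gives $y_{k+1}-y^*_{k+1}=r_k+v_{k+1}$, so
\[
(y_{k+1}-y^*_{k+1})^2-\sigma_{k+1}^2=R_k+D_{k+1},\qquad
D_{k+1}=2r_kv_{k+1}+v_{k+1}^2-\sigma_{k+1}^2.
\]
Since $r_k$ is $\F_k$-measurable and $|r_k|\le2MB$, the quoted result applies with $\gamma=\alpha/2$. For either algorithm,
\begin{equation}\label{red}
\frac1n\sum_{k=1}^n\bigl[(y_{k+1}-y^*_{k+1})^2-\sigma_{k+1}^2\bigr]
=\frac1n\sum_{k=1}^nR_k+O\left(\sqrt{\frac{\log\log n}{n}}\right)\quad\text{a.s.}
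\end{equation}
It remains to show that $\sum_{k\le n}R_k=O(\log n)$. The proofs in Section 3, together with A3, give $\sum_{k\le n}\beta_k^2R_k=O(\log n)$. So it is enough that $\liminf_k|\beta_k|>0$.

For NRP-TB-KP this follows from A4. For NRP-TB-UP we have $\hat\rho_k\to\rho\ne0$ a.s., so the nonzero values of $|\hat\rho_k|$ have a positive infimum. With A4, this gives $\liminf_k|\beta_k|>0$ on the event in Theorem \ref{t5}, and with probability one for the variant in Remark \ref{skip}. \hfill$\square$

\end{document}
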